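# WHAT WEAKER CONTRACTION BUYS: A GAP THEOREM FOR ANCHORED GRAPH IMPLICIT MODELS ON CHAINS AND TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph implicit model (GIM) whose contraction factor $\rho$ stays away from one cannot use distant inputs at a fixed margin. The obvious remedy is to let $\rho$ approach one as graphs grow. We determine what this achieves for *anchored* models, a class of nonlinear max-norm contractions that contains, after rescaling, EIGNN and IGNN with ReLU or tanh. We work on rooted ordered trees of bounded degree and height $L$, including chains, at fixed width and at a fixed margin relative to the range of the states. Every node-classification task then falls into one of three regimes. Local tasks need a horizon $1/(1-\rho)$ of order one. All other finite-state tasks need order $L$. Every remaining task needs $\exp(L^{\Omega(1)})$ for infinitely many $L$. The proof uses Sperner's lemma to show that confident predictions across a cut of fixed size have rank polylogarithmic in the horizon. We also classify the generalizations of chain parity to finitely generated groups. At fixed width, fixed margin and polynomial horizon, anchored models track exactly the finite groups, while Frobenius-norm contractions track exactly the virtually nilpotent groups.

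## 1 INTRODUCTION

Graph implicit models predict from the equilibrium of a message-passing update. Models such as IGNN (Gu et al., 2020) and EIGNN (Liu et al., 2021) were designed for long-range dependencies, since an equilibrium can depend on the whole graph. To make the equilibrium unique, they constrain the update to be a contraction.

Contraction also limits range (Liu et al., 2022). Anonymous (2027) makes this precise on *chain parity*, where each node of a chain must output the parity of the bits up to it. For contraction factor $\rho$ and sensitivity constant $D$, the first bit moves the last score by at most $D\rho^{L-1}$. That work notes that its asymptotic conclusion needs $\rho$ to be uniform in $L$.

The bound says nothing once $\rho=1-1/L$, and such a model still converges to fixed accuracy in $O(L)$ iterations. It therefore leaves open the question behind the whole approach: *which long-range tasks can a GIM solve if its contraction is weakened as the graph grows?*

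**The horizon.** We call $T=1/(1-\rho)$ the horizon of a model. It controls both the distance over which influence survives and the number of solver iterations. For each task we ask how fast $T$ must grow with $L$, allowing new weights for every $L$.

One might expect horizons $L^2$, $L^3$ and so on to solve more and more tasks. For a class containing the standard architectures, we show that at fixed width and normalized margin they add nothing on trees. Our contributions are:

- We identify an inequality, *anchoring*, that rescaled IGNN and EIGNN satisfy. It is preserved by depth, max aggregation and feature-dependent weights (Proposition 2.4).
- On arbitrary graphs, we prove that the margin-$\eta$ predictions of an anchored model across $k$ state coordinates agree with a matrix of rank $(k\eta^{-1}\log 2T)^{O(k)}$ (Theorem 3.1).
- We classify all tasks on bounded-degree rooted ordered trees for anchored models of fixed width $d$ and fixed margin. The required horizon is $O(1)$, or $\Theta(L)$, or infinitely often $\exp(\Omega(L^{1/(3d)}))$ (Theorem 3.2). The exponent $1/(3d)$ is optimal up to a constant factor (Proposition 3.3).
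- At fixed width, fixed margin and polynomial horizon, we determine which groups can replace $\mathbb Z_2$ in chain parity. They are the finite groups for anchored models and the virtually nilpotent groups for Frobenius-norm contractions (Theorem 4.1).

Our gap theorem has a precedent in the time gap for probabilistic automata of Dwork & Stockmeyer (1990). Appendix A discusses this and other related work.

## 2 GRAPH IMPLICIT MODELS WITH A GROWING HORIZON

**Setting.** Fix a finite feature set $\Sigma$ and an integer $\Delta\ge1$. A *tree* is finite, rooted and ordered, has features in $\Sigma$, and has at most $\Delta$ children per node. Its height is the number of nodes on a longest root-to-leaf path. For $\Delta=1$ we obtain chains, with the last node as root.

The *$r$-type* of a node is its ball of radius $r$. For each node in the ball, it records the feature, the number of children, and the position among siblings or the fact that the node is the root.

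A *task* assigns a label in $\{0,1\}$ to every node of every tree. It is *local* if, for some $r$, the label depends only on the $r$-type. Its *language* consists of the trees with exactly one marked node, where that node has label 1. The task is *regular* if a finite tree automaton accepts its language. This is equivalent to definability in monadic second-order logic (Thatcher & Wright, 1968). Chain parity is regular and not local.

**Assumption 2.1** (Local, shared and normalized)**.** States lie in $[-1,1]^d$. The update $F$ computes the state of $v$ from the states of $v$ and its neighbors, by a rule that depends only on the $r$-type of $v$. The score is $g_v(h_v)$, where $g_v$ is 1-Lipschitz in the max norm and depends only on the $r$-type of $v$.

We call $d$ the width and $r$ the radius. Messages may travel in both directions along an edge. Dependence on types allows degree normalization and feature-dependent weights.

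**Assumption 2.2** (Horizon $T$)**.** On every input, $F$ is a contraction with factor $1-1/T$, where $T\ge1$.

**Assumption 2.3** (Anchoring)**.** Every scalar component $f$ of $F$ satisfies
$$|f(u)-sf(v)|\le\max\{\|u-sv\|_\infty,\ |1-s|\}\qquad\text{for all states }u,v\text{ and all }s>0.\tag{1}$$

At $s=1$, (1) is nonexpansiveness. For other $s$, it says that $f$ remains nonexpansive when the constant 1 that feeds its biases is counted as an input.

An *anchored model* satisfies all three assumptions, with contraction in the max norm. A *Frobenius model* satisfies Assumptions 2.1 and 2.2, with contraction in the Frobenius norm. The Cayley backbone of Anonymous (2027), with tanh, symmetric adjacency normalization and no LayerNorm, is a Frobenius model.

**Proposition 2.4** (Anchored architectures)**.**

*(i) Maps between cubes whose components satisfy (1) are closed under composition and pointwise limits. They include $\max$, $\min$, and affine maps $w^\top u+b$ with $\|w\|_1+|b|\le1$. They also include every continuous piecewise $C^1$ activation with $\phi(0)=0$ and $0\le\phi'(z)\le\phi(z)/z\le1$, such as ReLU and tanh.*

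*(ii) For such a $\phi$, let $h_v=\phi(\sum_uA_{vu}Wh_u+b_v)$ be a local update whose coefficients are determined by $r$-types. Suppose $\|W\|_{\infty\to\infty}\sum_u|A_{vu}|\le\rho<1$. Dividing the states by $R=\max_v\|b_v\|_\infty/(1-\rho)$ gives an anchored update of horizon $1/(1-\rho)$.*

*(iii) For the symmetrically normalized adjacency, the same conclusion holds after a linear change of coordinates at each node in two cases: when $|W|$ has spectral radius below $\rho$ (IGNN), and when $\phi$ is the identity and $W$ is symmetric with $\|W\|_2\le\rho$ (EIGNN).*

**Margins.** A model *solves a task up to height $L$ with margin $\eta\in(0,\frac12]$* if, on all trees of height at most $L$, its equilibrium scores are at least $\eta$ at label 1 and at most $-\eta$ at label 0. Margins are measured in the normalized coordinates. In case (ii), a raw margin is divided by $L_gR$, where $L_g$ is the Lipschitz constant of the decoder. For $b_v=Ux_v$ with binary $x_v$, this is the constant $D$ of Anonymous (2027).

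A *family* contains one model for each $L$, all of the same radius. Their weights may be unrelated.

## 3 THE BOTTLENECK BEYOND UNIFORM CONTRACTION

When $T\ge L$, influence need not vanish. We bound instead how much two parts of a graph can tell each other through an equilibrium.

**Split systems.** Let $x\in X$ and $y\in Y$ describe the two sides of a graph. The state coordinates are $I\sqcup J_x\sqcup J_y$, where the *interface* $I=I_X\sqcup I_Y$ has a fixed size $k$. Components of the update indexed by $I_X\cup J_x$ are determined by $x$ and read only coordinates in $I\cup J_x$. The symmetric condition holds for $y$. The score is $g(h_I)$ for a fixed $g$ that is 1-Lipschitz in the max norm. The two sides may be arbitrary graphs.

**Theorem 3.1** (Rank of an equilibrium)**.** *Suppose every update in a split system is anchored with horizon $T$, and let $0<\eta\le\frac12$. There is an $X\times Y$ matrix over $\mathbb F_2$ of rank at most*
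$$B(k,T,\eta)=\Big(\frac{Ck^4}{\eta}\log\frac{kT}{\eta}\Big)^k$$
*that equals 1 wherever the equilibrium score is at least $\eta$, and 0 wherever it is at most $-\eta$. Here $C$ is an absolute constant.*

Rounding the interface to precision $\eta/T$ suggests that each coordinate carries about $\log T$ bits. Measured by log-rank, it carries only about $\log\log T$.

The proof, in Appendix C, has two steps. Anchoring implies that only the gaps between sorted interface values matter, and only to constant relative precision. We then triangulate the cube at that resolution. Sperner's lemma expresses the prediction as a parity of events, each a condition on $x$ combined with a condition on $y$.

**Theorem 3.2** (Three regimes)**.** *Every task on trees satisfies exactly one of the following.*

*(a) It is local. Then one anchored model of horizon 1 solves it at all heights with margin $\frac12$.*

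*(b) It is regular and not local. Then an anchored family of fixed width, margin $\frac12$ and horizon $8L$ solves it. Every anchored family that solves it with fixed margin has horizon $\Omega(L)$.*

*(c) It is not regular. Then, for infinitely many $L$, every anchored model that solves it up to height $L$ satisfies*
$$\frac{d^4}{\eta}\,\log\frac{dT}{\eta}\ \ge\ c\,L^{1/(3d)},\tag{2}$$
*where $c>0$ depends only on $\Sigma$, $\Delta$ and the radius.*

At fixed width and margin, anchored families of horizon $\exp(L^{o(1)})$ therefore solve exactly the regular tasks, and linear horizon already suffices. They cannot decide whether a chain has more ones than zeros, or whether it is correctly bracketed.

Inequality (2) also quantifies the alternatives. Suppose a non-regular task is solved at polynomial horizon. At fixed margin, the width must infinitely often be $\Omega(\log L/\log\log L)$. At fixed width, the margin must infinitely often fall to $L^{-1/(3d)+o(1)}$.

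**Proposition 3.3** (Sharpness)**.** *For every $j\ge2$, some non-regular chain task is solved by an anchored family of width at most $8j$, margin $\frac14$ and horizon $\exp(O_j(L^{1/j}))$.*

*Remark 3.4* (Iteration counts). If $F$ is a max-norm nonexpansive map of the cube and $z=(1-\theta)F(z)$, then $\|F(z)-z\|_\infty\le\theta$. Hence
$$\|F^t(z)-z\|_\infty\le t\theta.\tag{3}$$
Suppose $F$ satisfies Assumptions 2.1 and 2.3 and is correct with margin $\eta$ after $t$ iterations from every initial state. Taking $\theta=\eta/(2t)$ gives an anchored model of horizon $2t/\eta$ and margin $\eta/2$. The lower bounds thus apply to such iteration counts, even without strict contraction.

**Generalization across lengths.** The rank bound also shows that a confident model makes its first error early. Below, $C_0$ depends only on $\Sigma$, $\Delta$ and $r$.

**Corollary 3.5.** *Let the last-node label of a chain be computed by a deterministic automaton with $q$ states. Suppose an anchored model has last-node scores of magnitude at least $\eta$ on all chains of length at most $L$. If their signs are correct up to length $q+1+C_0B(3d,T,\eta)$, they are correct up to length $L$.*

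At fixed width and margin and polynomial horizon, the length to be checked is polylogarithmic in $L$.

## 4 STATE TRACKING AND THE CHOICE OF NORM

Contraction conditions are usually chosen to guarantee well-posedness. We now show that the choice also changes which tasks are solvable.

**The $\Gamma$-chain task.** Let $\Gamma$ be a group with a finite symmetric generating set $\Sigma$ that contains the identity. Node $i$ of a chain has label 0 if $x_i\cdots x_1$ is the identity, and label 1 otherwise. The group $\mathbb Z_2$ gives chain parity, and $\mathbb Z$ gives a counter. A group is *virtually nilpotent* if it has a nilpotent subgroup of finite index.

**Theorem 4.1** (Trackable groups)**.** *Consider families of fixed width and horizon polynomial in $L$.*

*(i) Some anchored family solves the $\Gamma$-chain task with fixed margin if and only if $\Gamma$ is finite. For infinite $\Gamma$, fixed width $d$ and fixed margin require horizon $\exp(\Omega(L^{1/(3d)}))$ for all large $L$.*

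*(ii) Some Frobenius family solves it with fixed margin if and only if $\Gamma$ is virtually nilpotent.*

*(iii) If the margin may be inverse polynomial in $L$, each of the two classes solves it if and only if $\Gamma$ is virtually nilpotent.*

Both classes can hold a counter in small differences between states. A Frobenius contraction can amplify those differences to a fixed margin at polynomial cost. An anchored model cannot, because its horizon enters Theorem 3.1 only through a logarithm.

## 5 LIMITATIONS AND SCOPE

The rank bound holds on arbitrary graphs, but the classification is proved only for bounded-degree rooted ordered trees, in terms of height. It concerns correctness on all inputs at a normalized margin, and Theorem 4.1(iii) shows that the margin condition matters. Anchoring cannot be weakened to max-norm contraction alone (Appendix B.2).

The anchored lower bounds cover IGNN and EIGNN. The constructions use feature-dependent updates, and we do not claim that those two architectures attain them. We do not analyze LayerNorm, trajectory readouts or training.

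## 6 CONCLUSION

On trees, at fixed width and margin, weakening the contraction takes anchored GIMs from local tasks to finite-state tasks. This happens at linear horizon, and nothing more is gained at any horizon $\exp(L^{o(1)})$. Chain parity is thus a test of the first transition only. Counting tests the second, and it separates anchored models from Frobenius-norm contractions.

## A EXTENDED RELATED WORK

**Range of implicit models.** Liu et al. (2022), Bianchi (2026) and Anonymous (2027) relate range to contraction or to iteration counts. These results bound influence. The lower bound in Theorem 3.2(b) is the same vanishing-influence argument, whereas part (c) concerns horizons far larger than the diameter.

**Recurrent GNNs.** With a prescribed initial state and the graph size as input, recurrent GNNs compute all computable functions invariant under color refinement (Rosenbluth & Grohe, 2025). Bonet (2026) gives a logical characterization for set-based aggregation. Those results do not concern contractive equilibria.

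**Probabilistic automata.** Rabin (1963) showed that a fixed margin makes one-way probabilistic automata regular. Freivalds (1981) showed that two-way automata can compare counts. Dwork & Stockmeyer (1990) proved that they need time $\exp(L^{\Omega(1)})$ infinitely often on non-regular languages, and Kaņeps & Freivalds (1991) showed that the exponent can be arbitrarily small.

That gap is the closest precedent for Theorem 3.2(c). In our terms it concerns linear updates with nonnegative weights on chains. Condon et al. (1998) partly extended it to automata that also make nondeterministic moves. The value equations of both kinds of automata are anchored.

We borrow three ideas from this literature: rounding to relative precision, the rank growth of non-regular word languages (Condon et al., 1998), and the counter comparison behind Proposition 3.3. Those works round the transition probabilities of a Markov chain. We discretize the states of a nonlinear map, and a parity argument gives a bound on rank directly. Hankel matrices for trees go back to Bozapalidis & Louscou-Bozapalidou (1983). Ganor et al. (2019) study the communication cost of finding Sperner simplices.

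**Groups.** Group word problems are standard state-tracking tests (Merrill et al., 2024). Remscrim (2021) combined a growth bound with Gromov's theorem for quantum automata. The necessity of virtual nilpotence in Theorem 4.1 follows that pattern.

## B ANCHORED MAPS

### B.1 Proof of Proposition 2.4

*Proof.* (i) Closure under composition and limits follows directly from (1). The maps $\max$ and $\min$ are nonexpansive and positively homogeneous. For an affine map, the left side of (1) is $|w^\top(u-sv)+b(1-s)|$, which has the required bound.

For an activation, follow $t\phi(z/t)$ along the segment from $(z,t)=(sv,s)$ to $(u,1)$. The ratio $w=z/t$ stays in $[-1,1]$ and is constant or strictly monotone. If it is constant, the change is at most $|1-s|$. Otherwise, at all but finitely many points, the partial derivatives are $\phi'(w)$ and $\phi(w)-w\phi'(w)$. We have
$$|\phi(w)-w\phi'(w)|=|w|\Big(\frac{\phi(w)}w-\phi'(w)\Big)\le1-\phi'(w).$$
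The absolute values of the two partial derivatives thus sum to at most one, which gives (1).

(ii) After rescaling, each pre-activation has weights of total magnitude at most $\rho$ and a bias of magnitude at most $1-\rho$. The activation becomes $\phi(Rz)/R$, which satisfies the same hypothesis as $\phi$. Now apply (i).

(iii) Dividing $h_v$ by $\sqrt{\deg v}$ turns the symmetric normalization into a row-stochastic one. If $|W|$ has spectral radius below $\rho$, there is a positive vector $p$ with $|W|p\le\rho p$, and we divide channel $i$ by $p_i$. In the symmetric linear case, we diagonalize $W$ orthogonally. In both cases the absolute row sums become at most $\rho$, and the argument for (ii) applies. □

### B.2 Max-norm contraction alone is not enough

Take a chain of length $\ell\le L$ with $x_i=\pm1$, and let $[\cdot]$ denote clipping to $[-1,1]$. Use the updates
$$a_1=\Big[b_1+\frac{x_1-1/2}{4L}\Big],\qquad a_i=\Big[a_{i-1}+\frac{x_i}{4L}\Big]\ (i>1),\qquad b_\ell=a_\ell,\qquad b_i=b_{i+1}\ (i<\ell),$$
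each multiplied by $1-1/(32L^2)$.

Without damping or clipping, one trip around the loop adds $\nu=(\sum_ix_i-\frac12)/(4L)$, and $|\nu|\ge1/(8L)$. Damping changes the result of a trip by at most $1/(16L)$. If $\nu>0$ and $b_\ell\le\frac12$, there is no clipping from above, so the trip strictly increases $b_\ell$. The equilibrium therefore has $b_\ell>\frac12$. Symmetrically, $b_\ell<-\frac12$ if $\nu<0$. This max-norm contraction computes majority, a non-regular task, at horizon $32L^2$.

## C PROOF OF THEOREM 3.1

All norms in this appendix are max norms. Set
$$\theta=\frac\eta{2T},\quad\gamma=\frac\eta2,\quad n=2k+1,\quad\beta=\frac\gamma{16n},\quad\delta=\frac{\theta\gamma}8,\quad N=\Big\lceil\frac{2n}\beta\ln\frac{2n}\delta\Big\rceil .$$
Then $N=O(k^2\eta^{-1}\log(kT/\eta))$.

### C.1 Reduction to the interface

Fix $(x,y)$. Let $h^\star$ be the equilibrium of $F$, and let $h$ be that of $(1-\theta)F$. Then $\|h-h^\star\|\le\theta+(1-1/T)\|h-h^\star\|$, so $\|h-h^\star\|\le\gamma$.

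For $u\in[-1,1]^I$, let $w_x(u)$ be the unique solution of $w=(1-\theta)F_{J_x}(u,w)$. It is the limit of the iterates from zero, so it is anchored in $u$ by Proposition 2.4(i). For $i\in I_X$, put $G_i(u)=(1-\theta)F_i(u,w_x(u))$. Define $G_i$ for $i\in I_Y$ symmetrically.

Each function $G_i$ is determined by $x$ alone or by $y$ alone. The point $z=h_I$ is fixed by $G$, and
$$|G_i(u)-sG_i(v)|\le(1-\theta)\max\{\|u-sv\|,|1-s|\}.\tag{4}$$
We identify $I$ with $\{1,\dots,k\}$ and use *signed indices*, writing $u_{-i}=-u_i$ and $G_{-i}=-G_i$. Thus $\|u\|=\max_ju_j$ over the $2k$ signed indices.

### C.2 A grid that resolves relative gaps

Triangulate $[0,N]^k$ by the hyperplanes $p_i\in\mathbb Z$ and $p_i-p_j\in\mathbb Z$, and reflect in the coordinate hyperplanes. This triangulates $[-N,N]^k$ into $k!(2N)^k$ simplices with integer vertices. Vertices of one simplex differ by at most one in each coordinate. Each simplex lies in one orthant and on one side of every boundary $|p_i|=|p_j|$. Hence a single enumeration $j_1,\dots,j_{2k}$ of the signed indices satisfies $p_{j_1}\le\dots\le p_{j_{2k}}$ at all its vertices.

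For a vertex $p$, let $m_0=-N$, $m_a=p_{j_a}$ for $1\le a\le 2k$, and $m_n=N$. Define
$$E_a=\sum_{l=1}^a e^{\beta(m_l-m_{l-1})/4},\qquad \Phi(p)_{j_a}=-1+2\,\frac{E_a-a}{E_n-n},\qquad t_a(p)=-1+2\,\frac{E_a}{E_n}.$$

A tie adds zero to $E_a-a$, so $\Phi(p)$ does not depend on how ties are ordered. The list $(m_a)$ is symmetric about zero, so $\Phi(p)_{-j}=-\Phi(p)_j$. Thus $\Phi(p)$ is a well-defined point of $[-1,1]^k$. Also, $p_i=\pm N$ implies $\Phi(p)_i=\pm1$.

Some gap $m_l-m_{l-1}$ is at least $2N/n$, so $E_n\ge2n/\delta$. Writing $S=E_a-a$ and $W=E_n-n$, with $0\le S\le W$, we obtain
$$|\Phi(p)_{j_a}-t_a(p)|=\frac{2|nS-aW|}{WE_n}\le\frac{2n}{E_n}\le\delta.\tag{5}$$

Between vertices $p,q$ of one simplex, each gap $m_l-m_{l-1}$ changes by at most two. Each summand of $E_n$, and hence $E_n$ itself, changes by a factor of at most $e^{\beta/2}$. Therefore
$$e^{-\beta}\le\frac{t_l(p)-t_{l-1}(p)}{t_l(q)-t_{l-1}(q)}\le e^\beta\qquad(1\le l\le n).\tag{6}$$

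### C.3 Localization

**Lemma C.1.** *Suppose a simplex has, for every signed index $j$, a vertex $q$ with $G_j(\Phi(q))\le\Phi(q)_j$. Then $\|z-\Phi(p)\|<\gamma$ for each of its vertices $p$.*

*Proof.* We build a concave upper barrier for $z$. Put $b_0=-1$ and
$$b_l-b_{l-1}=e^{2\beta(n-l)}\big(t_l(p)-t_{l-1}(p)\big).$$
The multipliers lie between $1$ and $e^{\gamma/8}\le1+\gamma/7$. Hence $b_l\le t_l(p)+2\gamma/7$.

Let $\mu=\max_{1\le l\le2k}(z_{j_l}-b_l)$, attained at $l=a$. We claim that $\mu\le2\gamma/7$, and may assume $\mu>0$. Write $j=j_a$, let $q$ be the vertex supplied for $j$, and set
$$u=\Phi(q),\qquad s=e^{2\beta(n-a)-\beta}\in(1,8/7],\qquad c_l=b_l-s\,t_l(q).$$

By (6), $c_l-c_{l-1}\ge0$ for $l\le a$, and $c_l-c_{l-1}\le0$ for $l>a$. So $c_a$ is the largest $c_l$. In particular, $c_a\ge c_0=s-1>0$.

By (5), $z_{j_l}-su_{j_l}\le\mu+c_l+s\delta$ for $1\le l\le2k$. Hence
$$\max\{\|z-su\|,|1-s|\}\le\mu+c_a+s\delta.$$
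Using (5), then $G_j(z)=z_j$ and $G_j(u)\le u_j$, and finally (4), we get
$$\mu+c_a-s\delta\ \le\ z_j-su_j\ \le\ G_j(z)-sG_j(u)\ \le\ (1-\theta)(\mu+c_a+s\delta).$$
It follows that $\mu\le2s\delta/\theta\le2\gamma/7$, as claimed.

For every signed index we now have $z_{j_l}-\Phi(p)_{j_l}\le2\gamma/7+2\gamma/7+\delta<\gamma$. □

### C.4 From parity to rank

Label a vertex $p$ by the least $i\in\{1,\dots,k\}$ with $G_i(\Phi(p))<\Phi(p)_i$, or by $k+1$ if there is none. Since $|G_i|<1$, the label differs from $i$ on the face $p_i=-N$ and is at most $i$ on the face $p_i=N$. Call a simplex *complete* if it carries all $k+1$ labels.

The number of complete simplices is odd. This is the cubical Sperner lemma (Kuhn, 1960), whose proof we recall. Count incidences between simplices and their facets labeled exactly $1,\dots,k$. A complete simplex has one such facet, and any other simplex has zero or two. The number of complete simplices therefore has the parity of the number of such facets on the boundary. By the boundary conditions, these all lie in the face $p_k=N$. The labeling of that face satisfies the same conditions in dimension $k-1$, so induction applies, starting from a single vertex.

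A complete simplex satisfies the hypothesis of Lemma C.1. The vertex labeled $i$ serves for $j=i$, and the vertex labeled $k+1$ serves for all negative $j$.

Choose a vertex $p_\sigma$ of each simplex $\sigma$, independently of $(x,y)$. Define
$$M(x,y)=\#\{\text{complete }\sigma:\ g(\Phi(p_\sigma))>0\}\bmod2 .$$
For complete $\sigma$ we have $\|\Phi(p_\sigma)-h^\star_I\|<2\gamma=\eta$. If the score is at least $\eta$, every complete simplex is counted, so $M=1$. If the score is at most $-\eta$, none is counted, so $M=0$.

Finally, fix a simplex and a bijection from its vertices to the labels. The event that the vertices receive these labels is a conjunction of inequalities, each involving one $G_i$ at one fixed point of the cube. Each inequality depends on $x$ alone or on $y$ alone, so the indicator matrix of the event has rank at most one. The matrix $M$ is a sum of such indicators. Hence
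$$\operatorname{rank}M\le(k+1)!\,k!\,(2N)^k\le(4k^2N)^k\le B(k,T,\eta).\qquad\square$$

## D THE THREE REGIMES

### D.1 Cuts in trees

In this subsection, nodes may carry marks. A *context* $c$ is a tree with one hole in place of a subtree, and $c[t]$ is the result of inserting $t$. The trivial context consists of the hole alone.

**Lemma D.1.** *For an anchored model and $0<\eta\le\frac12$, there is a matrix $M(t,c)$ over $\mathbb F_2$, indexed by trees and nontrivial contexts, of rank at most $C_0B(3d,T,\eta)$. It vanishes unless $c[t]$ has exactly one mark. In that case it equals the predicted label at the mark whenever the score there has magnitude at least $\eta$.*

*Proof.* Group the rows by three pieces of data: the number of marks, capped at two; the top $r+1$ levels of $t$, including marks and numbers of children; and the $r$-type in $t$ of the mark, if it is unique. Group the columns in the same way, using the part of $c$ within distance $r+1$ of the hole. The number of resulting blocks is at most some $C_0(\Sigma,\Delta,r)$.

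Consider a block with exactly one mark. Within it, the update rules in $t$ are determined by $t$, those in $c$ are determined by $c$, and the decoder at the mark is fixed. Take as interface the states of the root of $t$, the parent of the hole, and the marked node. This is a split system with $k\le3d$. Apply Theorem 3.1 to each such block, and put zero in the other blocks. □

Let $\mathcal T_n$ be the set of trees of height at most $n$. Let $\mathcal C_n$ be the set of contexts in which the hole has at most $n$ proper ancestors and every subtree branching off the path to the hole lies in $\mathcal T_n$. For a tree language $\Lambda$, let $H_n$ be the $\mathcal T_n\times\mathcal C_n$ matrix over $\mathbb F_2$ with entries $\mathbf 1\{c[t]\in\Lambda\}$. It involves only trees of height at most $2n$.

**Lemma D.2.** *If $\Lambda$ is not regular, then $\operatorname{rank}H_n>n/8$ for infinitely many $n$.*

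*Proof.* Suppose $\operatorname{rank}H_n\le n/8$ for all large $n$. The ranks are nondecreasing. So for each large $m$ there is an $n\in[m,2m)$ with
$$\operatorname{rank}H_n=\operatorname{rank}H_{n+1}\le m/4.$$
Let $V$ be the row space of $H_{n+1}$, and let $\mu(t)$ be the row of $t$. Equality of the ranks has two consequences. The rows $\mu(t)$ with $t\in\mathcal T_n$ span $V$. Also, a vector of $V$ that vanishes on $\mathcal C_n$ is zero.

For a node symbol $\sigma$ with $p$ children, define
$$\sigma_V(\mu(t_1),\dots,\mu(t_p))=\mu(\sigma(t_1,\dots,t_p)),\qquad t_i\in\mathcal T_n .$$
We check that this gives a well-defined multilinear map. Suppose $\sum_{t\in\mathcal T_n}\alpha_t\mu(t)=0$, and fix the other arguments in $\mathcal T_n$. For $c\in\mathcal C_n$, the context $c[\sigma(\dots,\square,\dots)]$ lies in $\mathcal C_{n+1}$. Thus $\sum_t\alpha_t\mu(\sigma(\dots,t,\dots))$ vanishes on $\mathcal C_n$, and so it is zero.

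These maps form a bottom-up automaton $\mathcal A_m$ with state space $V$. Its output is the entry at the trivial context. By induction on height, it evaluates each $t\in\mathcal T_{n+1}$ to $\mu(t)$. It therefore agrees with $\Lambda$ on $\mathcal T_m$.

Now run $\mathcal A_m$ and $\mathcal A_{m+1}$ together on the direct sum of their state spaces. Let $U_h$ be the span of the states reached by trees of height at most $h$, with $U_0=0$. These spaces increase, and by multilinearity $U_h$ determines $U_{h+1}$. Their dimension is at most $(2m+1)/4\le m$, so they stabilize by $h=m$. The difference of the two outputs is a linear functional that vanishes on $U_m$. Hence the two automata agree on all trees.

All $\mathcal A_m$ with $m$ large therefore accept the same language, which must be $\Lambda$. Their state spaces are finite, so $\Lambda$ is regular. □

### D.2 Proof of Theorem 3.2

*Proof.* Local tasks are regular, so the three cases partition the tasks.

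**(a)** Take the radius to be that of the task. Let each node have the constant state $+1$ or $-1$ prescribed by its type, and use this state as the score.

**(b), construction.** Take a deterministic bottom-up automaton for the language, with state set $Q$. Encode truth values as $\pm1$. For each $q\in Q$, node $v$ stores:

- whether its unmarked subtree evaluates to $q$;
- whether state $q$ at $v$ leads to acceptance when the rest of the tree is unmarked;
- the answer to the previous question for each of its children.

The first item is a Boolean function of the first items of the children. The second is known at the root and is otherwise copied from the parent. The third is a Boolean function of the second and of the first items of the children. So is the label of $v$, which we store in one more coordinate and use as the score.

Implement these functions with $\min$, $\max$, negation and constants. The resulting update $F$ is anchored. Its dependencies are acyclic, and $F^{4L}$ sends every state to the correct one. By (3), the model $(1-\frac1{8L})F$ has margin $\frac12$.

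**(b), lower bound.** Since the task is not local, for each $R$ there are two marked trees whose marks have the same $R$-type and different labels. In each tree, replace every subtree hanging off the ball by a fixed unmarked representative that reaches the same automaton state. Replace the context above the ball, if there is one, by a fixed unmarked representative with the same map $Q\to Q$ and the same sibling position of the hole. Finitely many representatives suffice. Types and labels are preserved, and the heights become at most $2R+O(1)$.

We may thus take $R=L/2-O(1)$. After $R-r$ iterations from zero, the two marks have the same state. Each iterate is within $(1-1/T)^{R-r}$ of its equilibrium. The scores must differ by at least $2\eta$, so $\eta\le e^{-(R-r)/T}$. This gives $T\ge(R-r)/\ln(1/\eta)=\Omega(L)$.

**(c)** Take $n$ from Lemma D.2 and let $L=2n$. If a model solves the task up to height $L$, then $H_n$ agrees with the matrix of Lemma D.1 outside the column of the trivial context. Hence
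$$L/16<1+C_0B(3d,T,\eta).$$
Taking $3d$-th roots gives (2). □

### D.3 Proof of Corollary 3.5

*Proof.* Let $x_1\dots x_m$, with $m\le L$, be a shortest chain on which the sign is wrong. For $1\le i,j<m$, consider the chain $x_1\dots x_i\,x_{j+1}\dots x_m$ with its last node marked. The matrix of true labels has at most $q$ distinct rows, so its rank is at most $q$. Add to it the corresponding submatrix from Lemma D.1.

The sum is 0 for $i<j$, because those chains are shorter than $m$. It is 1 for $i=j$. It is therefore triangular of rank $m-1$, and $m-1\le q+C_0B(3d,T,\eta)$. The hypothesis excludes an error at this length. □

### D.4 Proof of Proposition 3.3

*Proof.* Over the letters $0,\dots,j$, define the words
$$W_1(n)=0^n1,\qquad W_i(n)=W_{i-1}(1)\,W_{i-1}(2)\cdots W_{i-1}(n)\;i .$$
The task gives label 1 exactly to the last nodes of the words $W_j(n)$, $n\ge1$. Their lengths are $\Theta_j(n^j)$. This infinite set of lengths contains no infinite arithmetic progression, so the task is not regular.

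**Local checks.** A 0-block is the letter 0. An $i$-block of *size* $n\ge1$ consists of $n$ consecutive $(i-1)$-blocks followed by the letter $i$. With radius $j$ we can check that:

- the word starts with $01\cdots(j-1)$ and ends with its only $j$;
- each letter $i<j$ is followed by $i+1$ or by $0$;
- each letter $i\ge1$ that is followed by $0$ is followed by $01\cdots(i-1)$.

These checks say that the word is a $j$-block in which every block of level at least two has a first sub-block of size one. It remains to test, at each letter $i\ge1$ followed by $0$, that the sizes $a$ and $b$ of the two adjacent $i$-blocks satisfy $b=a+1$.

**Small tests suffice.** In a word $W_j(n)$ of length at most $L$, every test has $a=O_j(L^{1/j})$. Now suppose a word of length at most $L$ passes the local checks but is not of this form. Let $s$ be least such that its $s$-th sub-block differs from $W_{j-1}(s)$. The lengths of the preceding sub-blocks force $s=O_j(L^{1/j})$.

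If that sub-block does not have size $s$, then $s\ge2$ and a test fails with $a=s-1$. Otherwise, repeat the argument inside the sub-block, where the new index is at most $s$. A 1-block is determined by its size, so the descent ends at a failing test with $a=O_j(L^{1/j})$.

**Comparing sizes.** Fix a level $1\le i<j$ and a number $\alpha\in(0,1)$. Use four coordinates $u,u',\ell,\ell'$. At a node $v$ with letter at least $i$, set
$$u_v=u'_v=\alpha\ell_{v-1}+(1-\alpha)\ell'_{v+1},\qquad\ell_v=1,\qquad\ell'_v=-1.$$
At other nodes, let $q_v=1/9$ if the letter is $i-1$ and $q_v=1$ otherwise, and set
$$u_v=u_{v+1},\quad u'_v=u'_{v-1},\quad\ell_v=q_v\ell_{v-1}+(1-q_v)u_v,\quad\ell'_v=q_v\ell'_{v+1}+(1-q_v)u'_v .$$
Beyond the ends of the chain, use $\ell=1$, $\ell'=-1$ and $u=u'=0$.

At a test node, these equations give $\ell_{v-1}=9^{-a}+(1-9^{-a})u_v$ and $\ell'_{v+1}=-9^{-b}+(1-9^{-b})u_v$. Hence
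$$u_v=\frac{\kappa-1}{\kappa+1},\qquad\kappa=\frac\alpha{1-\alpha}\,9^{b-a}.$$
Take the minimum of $u_v$ for $\alpha=1/4$ and $-u_v$ for $\alpha=1/28$. This is at least $\frac12$ if $b=a+1$ and at most $-\frac12$ otherwise. One more coordinate carries the running minimum of all tests and local checks, and it is the score at the last node. Other nodes have score $-1$. The update is anchored and has width $8(j-1)+1$.

**Damping.** Multiply the update by $1-\theta$. Each comparison is the expected payoff of an absorbing random walk on coordinates. An excursion from the test node takes $O(L)$ steps and is absorbed with probability at least $9^{-a}/28$. Damping therefore changes the test value by $O(\theta L9^a)$. It changes the running minimum by at most a further $\theta L$.

For a suitable $1/\theta=\exp(O_j(L^{1/j}))$, the total error is at most $\frac14$ for all the small tests identified above. On a word $W_j(n)$ all tests are small. On any other word, a local check or a small test forces the minimum to be at most $-\frac14$. □

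## E PROOF OF THEOREM 4.1

### E.1 Lower bounds

Let $\operatorname{gr}(n)$ be the number of elements of $\Gamma$ that are products of $n$ generators. For each such element $\omega$, choose chains $w_\omega$ and $w'_\omega$ of length $n$ with products $\omega$ and $\omega^{-1}$. The last label of $w_\omega w'_{\omega'}$ is 0 exactly when $\omega=\omega'$. Take $n=\lfloor L/2\rfloor$.

**Anchored models.** The matrix of these labels is the all-ones matrix minus the identity, so its rank is at least $\operatorname{gr}(n)-1$. If $\Gamma$ is infinite, then $\operatorname{gr}(n)>n$. Lemma D.1 gives $n\le C_0B(3d,T,\eta)$, which is the lower bound in (i). If $\Gamma$ is finite, the task is regular and Theorem 3.2 applies. This proves (i).

**Contractions in either norm.** Partition $[-1,1]$ into intervals of length at most $\delta=\eta/(2\sqrt d\,T)$. For each $\omega$, consider the chain $w_\omega w'_\omega$. Record the $r$ letters on each side of its middle edge. Record also the intervals that contain the $2d$ equilibrium coordinates at the ends of that edge.

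Suppose $\omega\ne\omega'$ have the same record. Form a state $Z$ on $w_\omega w'_{\omega'}$ from the left half of the equilibrium for $\omega$ and the right half of the equilibrium for $\omega'$. Every node keeps its update rule. So $F(Z)-Z$ vanishes except at the two middle nodes, and its norm is at most $2\sqrt d\,\delta$.

By contraction, the equilibrium is within $2\sqrt d\,\delta T=\eta$ of $Z$. The last score of $Z$ is at most $-\eta$, so the last equilibrium score is at most zero. The label is 1, which is a contradiction. The records are therefore distinct, and
$$\operatorname{gr}(n)\le|\Sigma|^{2r}\big(5\sqrt d\,T/\eta\big)^{2d}.$$

If $T/\eta$ is polynomial in $L$, then $\Gamma$ has polynomial growth. Gromov (1981) proved that every finitely generated group of polynomial growth is virtually nilpotent. This gives necessity in (ii) and (iii).

### E.2 Constructions

Let $\Gamma$ be virtually nilpotent. We use two classical facts (Segal, 1983). The group $\Gamma$ has a finitely generated torsion-free nilpotent subgroup of finite index. Every such subgroup embeds in the $m\times m$ upper unitriangular integer matrices, for some $m$.

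Inducing this representation to $\Gamma$ gives a faithful integer representation $\pi$. Group its basis vectors by their index in $\{1,\dots,m\}$. Then each $\pi(\omega)$ is block upper triangular, with permutation matrices as diagonal blocks.

**Inverse-polynomial margin.** Assume $L\ge4$. Conjugate $\pi$ by a diagonal matrix so that block $(a,b)$ is multiplied by $\varepsilon^{b-a}$, and call the resulting matrices $M_\omega$. Take $\varepsilon=1/(C_\Gamma L)$ with $C_\Gamma$ large enough. Then every generator satisfies $\|M_x\|\le1+1/L$ in both the $\ell_\infty$ and the $\ell_2$ operator norm.

Let $\lambda=1-2/L$. Node $i$ stores a matrix $Y_i$ and a scalar $t_i$, updated by
$$Y_i=\lambda M_{x_i}Y_{i-1},\qquad t_i=\lambda t_{i-1},\qquad\text{with constants }Y_0=I,\ t_0=1.$$
This update is anchored, and it contracts by $1-1/L$ in both norms.

The function $e_i=\frac12\|Y_i-t_iI\|_{\max}$ is 1-Lipschitz in the max norm. At equilibrium,
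$$Y_i-t_iI=\lambda^i\,(M_{x_i\cdots x_1}-I),\qquad\lambda^i\ge1/16.$$
So $e_i=0$ at label 0. At label 1, the integer matrix $\pi(x_i\cdots x_1)-I$ is nonzero, so $e_i\ge\alpha:=\varepsilon^{m-1}/32$. The score $e_i-\alpha/2$ has inverse-polynomial margin. This proves (iii).

**Fixed margin.** Add one coordinate per node, with update
$$z_i\leftarrow(1-\kappa)z_i+\kappa\min\{1,\ 2e_i/\alpha-1\},\qquad\kappa=\frac{\alpha^2}{8L}.$$
At equilibrium, $z_i=1$ at label 1 and $z_i=-1$ at label 0. We use $z_i$ as the score.

It remains to check contraction. Suppose two states differ, in Frobenius norm, by $a$ in the $(Y,t)$ coordinates and by $b$ in the $z$ coordinates. By convexity of the square, their images have squared distance at most
$$\Big(1-\frac1L\Big)^2a^2+(1-\kappa)b^2+\frac{4\kappa}{\alpha^2}a^2\ \le\ \Big(1-\frac1{2L}\Big)a^2+(1-\kappa)b^2\ \le\ (1-\kappa)(a^2+b^2).$$
This is a Frobenius model of horizon $2/\kappa=O(L^{2m-1})$, which proves (ii). □
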